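# The Computational Cost of Private Fixed-X Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private knockoff filter of Pournaderi and Xiang controls the false discovery rate (FDR) for every fixed design. We determine how many observations this guarantee costs under $(\epsilon,\delta)$-differential privacy. On Gaussian designs with $p$ variables, exhaustive search attains full power with $p+1/\epsilon$ observations, up to logarithms. We construct a polynomial-time procedure that needs $p+1/\epsilon+(p/\epsilon)^{2/3}$, and prove that the exponent $2/3$ is optimal under the planted sparse vector conjecture, however strong the signals are. For worst-case designs, a computational gap occurs at every fixed $\epsilon\le1$ under the randomized Exponential Time Hypothesis.

## 1. Introduction

The fixed-X knockoff filter [2] selects variables in a linear model with finite-sample FDR control and assumes nothing about the distribution of the design. Pournaderi and Xiang [1] showed that this control survives the addition of privacy noise. Their noise is calibrated to the observed data, so the privacy is not worst-case. On a Gaussian design, the noise in their Method II also exceeds every coefficient unless the sample size $n$ is at least of order $p/\epsilon$. Subsample-and-aggregate [7] needs the same order, since it uses at least about $1/\epsilon$ parts with $p$ rows each. Without privacy, $n=2p$ suffices.

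We show that $p/\epsilon$ can be lowered to $p+1/\epsilon+(p/\epsilon)^{2/3}$ in polynomial time, with worst-case privacy and finite-sample FDR control for all designs. Under the planted sparse vector conjecture, no further polynomial improvement is possible. The obstruction comes from the fixed-X guarantee. If the column span of the design contains a vector with $o(1/\epsilon)$ nonzero entries, then changing that many responses can turn every signal into a null. A private procedure that makes discoveries must therefore certify that no such vector exists.

Later private knockoff methods [3, 4] use the model-X framework, where the design distribution is known. Private support recovery is studied in [5], and private tests of one coefficient under random designs in [6]. We know of no earlier polynomial-time procedure with fixed-design error control that works polynomially below $p/\epsilon$. The closest lower bounds pass from privacy to robustness, following [8]. They concern estimation of a whole mean vector [9, Proposition 7.14] or regression vector [10]. Ours concerns making any discovery, at a constant error level. The threshold for certifying that a random subspace has no sparse vector comes from [9, 12].

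## 2. Preliminaries

### 2.1 Fixed-X Variable Selection

The data are $X\in\mathbb R^{n\times p}$ and
$$y=X\beta+w,\qquad w\sim\mathcal N(0,\sigma^2I_n).\tag{1}$$
Let $S=\{j:\beta_j\ne0\}$. For a selected set $\hat S$,
$$\mathrm{FDR}=\mathbb E\frac{|\hat S\setminus S|}{|\hat S|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\hat S\cap S|}{|S|}.$$
We write $X_{-j}$ for $X$ without column $j$. The level $q\in(0,1/2)$ is fixed, $p\ge2$ and $\epsilon\in(0,1]$. Other parameters may vary with $n$. Constants $C$ depend at most on $q$.

### 2.2 Differential Privacy

A procedure $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal M(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all events $E$ and all data sets $D=[X\ y]$ and $D'$ that differ in one row. We use the Laplace and exponential mechanisms [11]. We also use group privacy: if $D$ and $D'$ differ in at most $m$ rows and $0\le f\le1$, then
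$$\mathbb Ef(\mathcal M(D))\le e^{m\epsilon}\big(\mathbb Ef(\mathcal M(D'))+m\delta\big).\tag{2}$$

**Definition 1.** A procedure is *valid* if it is $(\epsilon,\delta)$-differentially private and has $\mathrm{FDR}\le q$ in (1) for every $\beta$, every $\sigma>0$ and every $X$ of full column rank.

### 2.3 Computational Assumptions

Polynomial time means time polynomial in $n$ and in the logarithm of the largest magnitude in the data. We ignore the rounding of Gaussian and Laplace draws.

In the *planted sparse vector* problem one observes an $n'\times d$ matrix. Under the null law its entries are i.i.d. $\mathcal N(0,1)$. Under the planted law it is $[v\ g_2\cdots g_d]\,O$, where the $g_i$ are standard Gaussian and $O$ is a uniformly random orthogonal matrix. Each entry of $v$ is $\mathcal N(0,1/\rho)$ with probability $\rho$ and zero otherwise. All these draws are independent.

**Assumption 1 (Planted sparse vector conjecture).** Fix $c>0$. If $d\le n'/2$, $\rho\le1/2$ and $d\rho\ge (n')^{1/2+c}$, then the two error probabilities of any polynomial-time test have a sum bounded away from zero.

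Mao and Wein [12] support this assumption by proving that low-degree polynomial tests fail when $d\rho\gg\sqrt{n'}$.

**Assumption 2 (Randomized ETH).** No bounded-error randomized algorithm solves 3SAT on $s$ variables in time $2^{o(s)}$.

We use Assumption 2 through [13, Corollary 1.4], whose deterministic reduction also applies to randomized algorithms. For every constant $\kappa\ge1$, it rules out time $f(m)\,\mathrm{poly}(\text{input size})$, with $f$ computable, for distinguishing two kinds of set systems:

- **Yes:** some $m$ disjoint sets cover the universe.
- **No:** no $\kappa m$ sets cover the universe.

## 3. Main Results

### 3.1 Lower Bounds

**Theorem 1 (Gaussian designs).** *Suppose Assumption 1 holds. Fix $c>0$, and let*
$$n\ge2p,\qquad n^{3/2+c}\le p/\epsilon,\qquad\delta\le\epsilon .$$
*Let $\sigma>0$ and $\beta$ be arbitrary with $1\le|S|\le p/2$, and let all parameters be computable in time $\mathrm{poly}(n)$. If $X$ has i.i.d. $\mathcal N(0,1)$ entries, then every valid polynomial-time procedure satisfies*
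$$\mathrm{Power}\le\mathbb P(\hat S\neq\emptyset)\le2q+o(1).$$

**Remark 1.** The proof changes only responses, so the bound holds even when $X$ is public. The reduction may also discard any $X$ that fails a polynomial-time check passed by Gaussian designs with probability $1-o(1)$. Hence it does not help to require validity only on designs with typical row norms, column norms and eigenvalues, which are the design quantities used in [1].

The next result applies at constant $\epsilon$, including the setting $(\epsilon,\delta)=(0.2,\,2p/n)$ simulated in [1].

**Theorem 2 (Fixed privacy level).** *Fix $\epsilon$ and suppose Assumption 2 holds. There is a procedure $\mathcal M^*$, valid with $\delta=0$, that has the following property. For every polynomial-time $\mathcal M$ that is valid with $\delta\le2p/n$, there is a sequence of instances $(X,\beta)$, with $n\ge2p$ and $\sigma=1$, along which*
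$$\mathrm{Power}(\mathcal M^*)\to1,\qquad \mathrm{Power}(\mathcal M)\le q+o(1).$$

### 3.2 Methods A and B

Both methods compare trimmed residual sums of squares. An *exact $m$-deletion* of $N$ rows is a tuple of vectors $(u,u_1,\dots,u_N)$ with $u_i=s_iu$, where $s_i\in\{0,1\}$ and $\sum_is_i\le m$. A *relaxed $m$-deletion* is a tuple of random vectors, with expectation denoted by $\tilde{\mathbb E}$, such that for all $i,i'$,
$$\tilde{\mathbb E}\,u_iu^\top=\tilde{\mathbb E}\,u_iu_i^\top,\qquad \tilde{\mathbb E}\,u_iu_{i'}^\top\ \text{is symmetric},\qquad \sum_i\tilde{\mathbb E}\,u_iu_i^\top\preceq m\,\tilde{\mathbb E}\,uu^\top.\tag{3}$$
Exact deletions satisfy (3). For a matrix $H$ with rows $h_i$, put
$$F(H;u)=\sum_i\tilde{\mathbb E}\langle h_i,u-u_i\rangle^2=\tilde{\mathbb E}\|Hu\|^2-\sum_i\tilde{\mathbb E}\langle h_i,u_i\rangle^2 .\tag{4}$$
Writing $u^0$ for the first coordinate of $u$, define
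$$\Lambda_m(Z,v)=\inf_{\tilde{\mathbb E}(u^0)^2=1}F([v\ Z];u),\qquad \mu_m(Z)=\inf_{\tilde{\mathbb E}\|u\|^2=1}F(Z;u).$$

**Method A** takes these infima over relaxed deletions, which gives semidefinite programs in the second moments. **Method B** takes them over exact deletions. In that case $\Lambda_m$ is the least trimmed squares value [14], which we also denote by $\Lambda_m^*$.

For $\delta\in(0,1)$, set
$$L=\Big\lceil\log_2\frac{10n^2p}{q}\Big\rceil,\quad N=\Big\lfloor\frac nL\Big\rfloor,\quad M=2\Big\lceil\frac{\ln(n/\delta)}\epsilon\Big\rceil+2,\quad \xi=4^{-n},$$
and let $\mathcal A=\{\pm2^i:i\in\mathbb Z,\ |i|\le2n\}$. If $M>N$, return $\emptyset$. Otherwise proceed as follows.

1. Form $L$ fixed disjoint blocks of $N$ rows. Within a block, write $x$ for column $j$, $Z$ for the other columns and $y$ for the responses.
2. For $a\in\mathcal A$ and $t\in\{1,\dots,M\}$, the block *passes* $(j,a,t)$ if
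$$\hat\mu_{2M+t}(Z)\ge t\xi\quad\text{and}\quad\hat\Lambda_{2M+t}(Z,y+ax)-\hat\Lambda_{2M-t}(Z,y-ax)\ge t\xi.\tag{5}$$
Hats denote deterministic approximations with error at most $\xi/4$. The second condition is evaluated only if the first holds.
3. Let $V_j$ be the largest $t$ such that, for some $a$, all blocks pass $(j,a,t)$. Put $V_j=0$ if there is none.
4. Return $\{j:V_j>M/2\}$ if
$$\min_j|V_j-M/2|+\mathrm{Lap}(1/\epsilon)>1+\ln(1/\delta)/\epsilon,$$
and return $\emptyset$ otherwise.

Step 4 is the stability test of [16, 17]. Private scores built from semidefinite relaxations appear in [15], and scores built from nested deletions in [23]. Requiring independent blocks to agree in sign is the idea behind [18].

**Theorem 3 (Privacy).** *Both methods are $(\epsilon,\delta)$-differentially private on all real data sets.*

**Theorem 4 (FDR control).** *For every $X$ and $\beta$, both methods select a null variable with probability at most $q/n$. This holds whenever the errors $w_i$ are independent and symmetric about zero.*

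**Theorem 5 (Power and running time).** *Method A runs in polynomial time. Let the rows of $X$ be i.i.d. $\mathcal N(0,\Omega^{-1})$. Suppose that $\sigma$ and the eigenvalues of $\Omega$ lie in $[2^{-n},2^n]$, and that $\|\beta\|_\infty\le2^n$. Put $\ell=\ln(n/\delta)$ and assume, for a sufficiently large $C$, that*
$$|\beta_j|\ge C\sigma\sqrt{\Omega_{jj}}\Big(\frac{\ell}{\sqrt n}+\frac{\ell^3}{n\epsilon}\Big)\quad\text{for all }j\in S.\tag{6}$$
*Then $\mathbb P(\hat S=S)\to1$ for Method A if*
$$n\ge\ell^4\big(p+1/\epsilon+(p/\epsilon)^{2/3}\big),$$
*and for Method B if $n\ge\ell^4(p+1/\epsilon)$.*

**Remark 2.** Neither method is given $\sigma$, $\|\beta\|$, $|S|$ or $\Omega$. The term $p$ is needed for full rank. The term $1/\epsilon$ is needed when $\delta\le\epsilon$, because comparison with $\beta=0$ through (2) gives $\mathbb P(\hat S\ne\emptyset)\le e^{n\epsilon}(q+n\delta)$. For $\Omega=I$, condition (6) has, up to logarithms, the order of the lower bound proved in [3, Theorem 4] for Gaussian differential privacy. If some signal violates (6), the methods remain valid but may return $\emptyset$.

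## 4. An Example

Take a standard Gaussian design. In Method II of [1], the normalized coefficients are about $\sqrt n\,\beta_j$, and the noise has standard deviation at least of order
$$\epsilon^{-1}\big(\sigma\sqrt p+p\|\beta\|/\sqrt n\big).$$
A coefficient exceeds this only if $n\gtrsim p/\epsilon$ and $|\beta_j|\gtrsim\sigma\sqrt{p/n}/\epsilon$. Up to logarithms, (6) is smaller than this signal level by a factor of at least $\sqrt p$.

For $\epsilon=1/p$ and $\delta=n^{-2}$, the sample sizes for strong signals are as follows, with logarithms omitted.

| Procedure | Sample size |
|---|---|
| Method II of [1] | noise exceeds signal below $p^2$ |
| Method A | $p^{4/3}$ suffices |
| Any valid polynomial-time procedure | $p^{4/3-o(1)}$ is necessary under Assumption 1 |
| Method B | $p$ suffices |

On Gaussian designs, the polynomial gap occurs only in the range $p^{-2}\ll\epsilon\ll p^{-1/2}$, since outside it Method A matches Method B. Theorem 2 covers constant $\epsilon$, but it uses worst-case designs and exponentially large coefficients. The semidefinite programs in Method A are large, and we do not claim that it is practical.

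## A. Appendix: Lower Bound Proofs

The following lemma holds for both exact and relaxed deletions.

**Lemma 1.**

*(a) $\Lambda_m$ and $\mu_m$ are nonincreasing in $m$. If $[v\ Z]$ and $[v'\ Z']$ differ in at most one row, then $\Lambda_{m+1}(Z',v')\le\Lambda_m(Z,v)$ and $\mu_{m+1}(Z')\le\mu_m(Z)$.*

*(b) $\Lambda_m(Z,\pm v+Zc)=\Lambda_m(Z,v)$ for every vector $c$.*

**Proof:** (a) The feasible sets grow with $m$. If row $i$ changes, replace $u_i$ by $u$. For relaxed deletions, the new cross moments $\tilde{\mathbb E}\,uu_{i'}^\top$ are symmetric by the first condition in (3), and the sum in the third condition grows by at most $\tilde{\mathbb E}\,uu^\top$. So in both cases the result is an $(m+1)$-deletion with the same $u$. Term $i$ of the first sum in (4) becomes zero, and the other terms are unchanged.

(b) Applying one linear map to all vectors of an $m$-deletion gives another $m$-deletion. Moreover $[\pm v+Zc\ \ Z]=[v\ Z]T$ for an invertible $T$ that preserves the first coordinate up to sign. ∎

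### A.1 Gaussian Designs (Theorem 1)

**Proof:** Let $k=|S|$, $d=p-k+1>p/2$ and $\bar\beta=\beta_S/\|\beta\|$. Given $Y=[z\ Z]\in\mathbb R^{n\times d}$, draw a standard Gaussian $Q\in\mathbb R^{n\times k}$ and a noise vector $w$, and set
$$X_S=z\bar\beta^\top+Q(I-\bar\beta\bar\beta^\top),\qquad X_{S^c}=Z,\qquad y=X\beta+w=\|\beta\|z+w .$$
Run the procedure and let $\pi(Y)=\mathbb P(\hat S\ne\emptyset\mid Y)$. If $Y$ is standard Gaussian, then so is $X$, and $\mathbb E\pi(Y)$ is the probability to be bounded.

Call $Y$ *$m$-fragile* if it has full column rank and $z-Zb$ has at most $m$ nonzero entries for some $b$. For such $Y$, the design $X$ has full rank almost surely. The response $y'=\|\beta\|Zb+w$ differs from $y$ in at most $m$ entries. It follows (1) with the same design and with every variable in $S$ null. Now write
$$\mathbf 1\{\hat S\ne\emptyset\}=\frac{|\hat S\setminus S|}{|\hat S|\vee1}+\frac{|\hat S\cap S|}{|\hat S|\vee1}.$$
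By FDR control, the first term has mean at most $q$ under $y$, and the second has mean at most $q$ under $y'$. Therefore (2) gives
$$\pi(Y)\le q+e^{m\epsilon}(q+m\delta)\quad\text{for every $m$-fragile }Y.\tag{7}$$

Put $\rho=n^{1/2+c/2}/d$ and $m=\lceil2\rho n\rceil$. The hypotheses give $\epsilon\to0$ and
$$m\delta\le m\epsilon\le\epsilon+4n^{-c/2}\to0 .$$
The bound in (7) is thus $2q+o(1)$. If $m\ge n$, every full-rank $Y$ is $m$-fragile and we are done. Otherwise $\rho<1/2$.

Suppose that $\mathbb E\pi(Y)\ge2q+4\eta$ along a subsequence, for some $\eta>0$. Given a planted sparse vector instance with $n'=n\lceil\ln n\rceil$ rows, cut it into $\lceil\ln n\rceil$ matrices of $n$ rows each. Estimate $\pi$ on each by $n$ independent runs. With probability $1-o(1)$, all estimation errors are below $\eta$. Answer "null" exactly when some estimate exceeds $2q+2\eta$.

Under the null law the pieces are independent, and each has $\pi\ge2q+3\eta$ with probability at least $\eta$. The answer is therefore correct with probability $1-o(1)$.

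Under the planted law, $\rho n\ge\sqrt n$. By a Chernoff bound, with probability $1-o(1)$ the vector $v$ has between $1$ and $m$ nonzero entries in every piece. The matrix maps $O^\top e_1$ to $v$, and the first coordinate of $O^\top e_1$ is nonzero almost surely. Every piece is then $m$-fragile, so by (7) the answer is again correct with probability $1-o(1)$.

Since $d\rho\ge(n')^{1/2+c/4}$ for large $n$, this contradicts Assumption 1. ∎

### A.2 Fixed Privacy Level (Theorem 2)

**Proof:** *The procedure $\mathcal M^*$.* Let $G$ be the largest power of two dividing $n$. This rule only serves to read a number of groups from the dimensions. Return $\emptyset$ unless $n\ge2p$ and $G$ divides $p$. Otherwise split the variables into consecutive groups $S_1,\dots,S_G$ of equal size. Let $U_g$ be the largest integer $t\ge1$ such that, for some integer $r\ge0$ with $r+t<n-p$,
$$\Lambda^*_{r+2t}(X_{-j},y)>K\Lambda_r^*(X,y)\quad\text{for all }j\in S_g,\qquad K=4^{n+1}n^3/q^2 .$$
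Put $U_g=0$ if there is no such $t$. Sample the output, giving $S_g$ weight $e^{\epsilon U_g/2}$ and $\emptyset$ weight $2G/q$.

By Lemma 1(a), a witness $(r,t)$ with $t\ge2$ gives the witness $(r+1,t-1)$ on any neighboring data set. So $U_g$ has sensitivity one, and $\mathcal M^*$ is an $(\epsilon,0)$-private exponential mechanism.

On any fixed set of $p+1$ rows, the residual sum of squares is at least $\langle a,w\rangle^2$ for a fixed unit vector $a$. Also $\mathbb P(\langle a,w\rangle^2<\|w\|^2/K)\le\sqrt{n/K}$. A union bound over at most $2^n$ sets shows that, with probability at least $1-q/(2n)$,
$$\|w\|^2\le K\Lambda^*_{n-p-1}(X,y).\tag{8}$$
For a null variable $j$, every $\Lambda_r^*(X_{-j},y)$ is at most $\|w\|^2$. So under (8), each group containing a null has $U_g=0$, and these groups have total probability at most $q/2$. Hence $\mathcal M^*$ is valid.

*The instances.* Take a set system with parameter $m$ and gap $\kappa=2\lceil6/\epsilon\rceil$, and let $H$ be its element–set incidence matrix. As in [19], consider the equation $He=\mathbf 1$. If it has no real solution, the instance is recognized at once as a No instance. Otherwise compute an integer vector $z$ proportional to a solution, and an integer basis $Z$ of $\ker H$ with $d_0$ columns. The support of any solution is a cover, so:

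- In a Yes instance, $z+Zc_*$ has at most $m$ nonzero entries for some $c_*$. By Cramer's rule, $\|c_*\|\le R_0$ for a computable $R_0=2^{\mathrm{poly}}$.
- In a No instance, every $z+Zc$ has more than $\kappa m$ nonzero entries.

Set $G=8^m$, $k=G^2(d_0+1)$ and $p=Gk$. For each $g<G$, the design has a separate block of rows. This block involves the coefficients $b\in\mathbb R^k$ of $S_g$ and its own nuisance coefficients $c\in\mathbb R^{d_0}$. It maps $(b,c)$ to $b_1z+Zc$, followed by $\kappa m+1$ copies of each difference $b_i-b_{i+1}$.

Place the nuisance columns, at most $k/G$ in all, in $S_G$. Fill the rest of $S_G$ with coordinate vectors on new rows. Append zero rows until $n\ge2pG$ is an odd multiple of $G$. Then $X$ has full rank and $\delta\le1/G$.

Let $\beta^{(g)}$ equal $A$ on $S_g$, a random vector $\zeta$ on the nuisance columns, and zero elsewhere, where
$$A=\big\lceil n(2+\sqrt K)\|X\|_F^{\,p}\big\rceil,\qquad \zeta\sim\mathcal N\big(0,(GAR_0)^2I\big).$$
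All dimensions and logarithms of magnitudes are at most $2^{O(m)}$ times a polynomial in the input size. Below, $o(1)$ refers to $m\to\infty$ and is uniform over set systems.

*No instances.* Let $j\in S_g$ with $g<G$. Any combination of columns that uses column $j$ has more than $\kappa m$ nonzero entries. After deleting at most $\kappa m$ rows, column $j$ therefore lies outside the span of the others. Its squared distance from that span is a ratio of integer Gram determinants, so it is at least $\|X\|_F^{-2p}$. Under $\beta^{(g)}$, when $\|w\|\le n$,
$$\Lambda^*_{\kappa m}(X_{-j},y)^{1/2}\ge A\|X\|_F^{-p}-n>\sqrt K\,n\ge\big(K\Lambda_0^*(X,y)\big)^{1/2}.$$
Thus $U_g\ge\kappa m/2$, and $S_g$ has weight at least $e^{3m}$. Every other group contains a null, so under (8) the remaining weights sum to $O(8^m)$. Hence $\mathcal M^*$ has power $1-o(1)$ for every $g<G$ and every value of $\zeta$.

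*Yes instances.* Starting from $\beta^{(g)}$, subtract $A$ on $S_g$ and subtract $Ac_*$ from the nuisance coefficients of block $g$. This changes at most $m$ responses. The resulting data are within total variation distance $1/G$ of the data generated by $\zeta$ alone, whose law does not depend on $g$. Put $f_g=|\hat S\cap S_g|/(|\hat S|\vee1)$. Since $\sum_gf_g\le1$, inequality (2) gives, for the output of $\mathcal M$,
$$\frac1{G-1}\sum_{g<G}\mathbb E_{\beta^{(g)}}f_g\le e^m\Big(\frac1{G-1}+\frac{m+1}G\Big)=o(1).$$

Under $\beta^{(g)}$, the fraction of signals selected is at most $f_g+G^{-1/2}$ plus the false discovery proportion. This is clear if $|\hat S|\le k/\sqrt G$. Otherwise the nuisance variables form at most a $G^{-1/2}$ fraction of $\hat S$, so the three terms sum to at least one. The power of $\mathcal M$, averaged over $g$ and $\zeta$, is therefore at most $q+o(1)$.

*Conclusion.* Suppose that this average exceeded $q+\eta$ on all No instances with large $m$, for some fixed $\eta>0$. Then $O(\eta^{-2})$ simulations would separate Yes from No in time $2^{O(m)}\mathrm{poly}$, with bounded $m$ handled by enumeration. This contradicts Assumption 2. So there are No instances with $m\to\infty$ and average power at most $q+o(1)$. On each, fix values of $g$ and $\zeta$ at which the power is at most the average. ∎

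## B. Appendix: Privacy and FDR Control Proofs

### B.1 Privacy (Theorem 3)

**Proof:** Suppose a block passes $(j,a,t)$ with $t\ge2$, and at most one of its rows is changed. By Lemma 1(a), the exact left sides of (5) for the new data at $t-1$ are at least those for the old data at $t$. The approximations cost at most $\xi$ in each comparison, so the new block passes $(j,a,t-1)$. Hence each $V_j$ has sensitivity one, and so does $\min_j|V_j-M/2|$.

If two neighbors have the same set $\{j:V_j>M/2\}$, the Laplace mechanism gives the privacy inequality for them. Otherwise some $V_j$ crosses $M/2$, so both minima are at most one. Both outputs are then $\emptyset$ except with probability at most $\delta/2$. ∎

### B.2 FDR Control (Theorem 4)

**Proof:** By (5) and monotonicity, a block that passes $(j,a,t)$ for some $t$ satisfies
$$W:=\Lambda_{2M}(Z,y+ax)-\Lambda_{2M}(Z,y-ax)>0 .$$
If $\beta_j=0$, Lemma 1(b) lets us replace $y$ by $w$ here, and it shows that $W$ is an odd function of $w$. Thus $\mathbb P(W>0)\le1/2$, independently across blocks. Since $|\mathcal A|\le10n$,
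$$\mathbb P(V_j>0\text{ for some null }j)\le10np\,2^{-L}\le q/n.\tag{9}$$
Only variables with $V_j>0$ can be selected. ∎

## C. Appendix: Power and Running Time Proofs

We use the following consequence of [20, Theorem 5.1]. For independent positive semidefinite $d\times d$ matrices $T_i$,
$$\mathbb E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\mathbb ET_i\Big\|+C\ln(2d)\,\mathbb E\max_i\|T_i\|.\tag{10}$$

The next lemma is a version, for the relaxation (3), of the sparse singular value certificate of [9]. Its proof applies Cauchy–Schwarz and then rearranges indices, a device from tensor certificates such as [21].

**Lemma 2.** *Let $X\in\mathbb R^{N\times p}$ be standard Gaussian with rows $x_i$, where $N\ge3$, $p\le N$ and $1\le m\le N$. Let $\theta$ be the supremum of $\sum_i\tilde{\mathbb E}\langle x_i,u_i\rangle^2$ over relaxed $m$-deletions with $\tilde{\mathbb E}\|u\|^2\le1$. Then*
$$\mathbb E\theta^2\le C\big(p^2+mN+mp\sqrt N\ln N\big).$$

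**Proof:** Adding columns can only increase $\theta$. Raising $p$ to $\lceil\ln N\rceil$ changes the claimed bound by at most a constant factor, so assume $p\ge\ln N$. In this proof $i,j,j'$ index rows. Put $A_i=x_ix_i^\top-I$ and $R=\max_i\|x_i\|^2$. For every fixed matrix $P$,
$$A_i^2\preceq R\,x_ix_i^\top+I,\qquad\mathbb E\langle A_i,P\rangle^2\le2\|P\|_F^2.\tag{11}$$
Let $B$ be the symmetric block matrix with $(j,i)$ block $A_iA_j$ for $i\ne j$, and with zero diagonal blocks.

*Reduction to $\|B\|$.* Take a feasible tuple with objective value $t$. By (3), $\sum_i\tilde{\mathbb E}\|u_i\|^2\le m$ and
$$t-m\le\tilde{\mathbb E}\Big\langle u,\sum_iA_iu_i\Big\rangle\le\Big(\tilde{\mathbb E}\Big\|\sum_iA_iu_i\Big\|^2\Big)^{1/2}.$$
Expand the square. By (11), the diagonal terms sum to at most $Rt+m$. Symmetry of the cross moments gives
$$\tilde{\mathbb E}\,u_i^\top A_iA_ju_j=\tilde{\mathbb E}\,u_j^\top A_iA_ju_i,$$
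so the other terms sum to at most $m\|B\|$. Using $\sqrt{Rt}\le(R+t)/2$, we obtain
$$\theta\le2m+R+2\sqrt{m(1+\|B\|)} .$$
Since $\mathbb ER^2\le Cp^2$, it remains to prove that $\mathbb E\|B\|\le C(N+p\sqrt N\ln N)$.

*Decoupling.* Assign each row index independently and uniformly to one of two sets $\mathcal I,\mathcal J$. Let $B_{\mathcal{JI}}$ keep only the blocks with $j\in\mathcal J$ and $i\in\mathcal I$. Its average over partitions is $B/4$, so it suffices to bound $\mathbb E\|B_{\mathcal{JI}}\|$ for a fixed partition. Given the rows in $\mathcal J$, the block columns $D_i=(A_iA_j)_{j\in\mathcal J}$ for $i\in\mathcal I$ are independent. Also $\|B_{\mathcal{JI}}\|^2=\|\sum_iD_iD_i^\top\|$.

*The mean term.* Let $\Gamma_{jj'}=\mathrm{tr}(A_jA_{j'})$. For a block vector $v=(v_j)$, coordinate $h$ of $D_i^\top v$ equals $\langle A_i,\sum_jA_je_hv_j^\top\rangle$. By (11),
$$\mathbb E_{x_i}\|D_i^\top v\|^2\le2\sum_h\Big\|\sum_jA_je_hv_j^\top\Big\|_F^2=2\sum_{j,j'}\Gamma_{jj'}\langle v_j,v_{j'}\rangle\le2\|\Gamma\|\,\|v\|^2 .$$
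Moreover $\|\Gamma\|=\|\sum_j\mathrm{vec}(A_j)\mathrm{vec}(A_j)^\top\|$ and $\|A_j\|_F^2\le R^2+p$. Hence (10) and (11) give $\mathbb E\|\Gamma\|\le C(N+p^2\ln N)$.

*The maximum term.* Let $\psi=\max_{i\ne j}\langle x_i,x_j\rangle^2$. For a unit vector $b$, we have $x_i^\top A_jb=\langle x_i,x_j\rangle\langle x_j,b\rangle-\langle x_i,b\rangle$. By (11),
$$\|D_ib\|^2\le R\sum_j(x_i^\top A_jb)^2+\sum_j\|A_jb\|^2\le2R\big(\psi\|X\|^2+NR\big)+R\|X\|^2+N .$$
Gaussian tail bounds show that $R$, $\psi$ and $\|X\|^2$ have $L^3$ norms $O(p)$, $O(p\ln N)$ and $O(N)$, respectively. By Hölder's inequality, $\mathbb E\max_i\|D_i\|^2\le Cp^2N\ln N$.

Applying (10) conditionally on the rows in $\mathcal J$ now yields
$$\mathbb E\|B_{\mathcal{JI}}\|^2\le C\big(N^2+p^2N\ln^2N\big),$$
which proves the claim. ∎

### C.1 Power (Theorem 5)

**Proof:** *The design.* Each block of the design equals $X^0\Omega^{-1/2}$ with $X^0$ standard Gaussian. The sample size conditions give
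$$L=O(\ell),\qquad M=O(\ell/\epsilon),\qquad p/N=O(\ell^{-3}),\qquad M/N=O(\ell^{-2}).$$
With probability $1-o(1)$, all blocks have $\lambda_{\min}(X^{0\top}X^0)\ge N/2$.

For Method A, we also have $Mp\ln N/N^{3/2}=O(\ell^{-5/2})$. Apply Lemma 2 to $X^0$ with $m=3M$. Markov's inequality gives $\mathbb P(\theta>N/4)=O(\ell^{-2})$, so $\theta\le N/4$ in all blocks with probability $1-o(1)$.

For Method B, the corresponding supremum is the largest squared norm of a submatrix of $X^0$ with $3M$ rows. By Gaussian concentration and a union bound, it is $O(p+M\ln n)\le N/4$ in all blocks with probability $1-o(1)$.

Deletions are preserved by linear maps. So in both cases, for every block, every $j$ and every $m$-deletion $(b,b_1,\dots,b_N)$ with $m\le3M$,
$$\sum_i\tilde{\mathbb E}\langle z_i,b_i\rangle^2\le\tfrac12\tilde{\mathbb E}\|Zb\|^2,\tag{12}$$
where $z_i$ are the rows of $Z$. By (4), $\mu_{3M}(Z)\ge N2^{-n-2}\ge(M+1)\xi$. The first condition in (5) therefore holds.

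*The trimmed values.* Let $r$ be the least-squares residual of a vector $v$ on $Z$. Lemma 1(b) gives $\Lambda_m(Z,v)=\Lambda_m(Z,r)$. Write $u=(u^0,b)$ with $\tilde{\mathbb E}(u^0)^2=1$. Since $Z^\top r=0$,
$$F([r\ Z];u)=\|r\|^2+\tilde{\mathbb E}\|Zb\|^2-\sum_i\tilde{\mathbb E}\big(r_iu_i^0+\langle z_i,b_i\rangle\big)^2 .$$
By (3) and (12), the last sum is at most $2m\|r\|_\infty^2+\tilde{\mathbb E}\|Zb\|^2$. Taking $b=0$ and deleting nothing gives the value $\|r\|^2$. Thus
$$\|r\|^2-2m\|r\|_\infty^2\le\Lambda_m(Z,v)\le\|r\|^2.\tag{13}$$

*The signals.* Fix $j\in S$ and put $\omega=\max(\sigma\sqrt{\Omega_{jj}},|\beta_j|)$. Choose $a\in\mathcal A$ with the sign of $\beta_j$ and with $\omega\le|a|\le2\omega$. Given $Z$, the residual of $y\pm ax$ is the projection of a $\mathcal N(0,\tau_\pm^2I)$ vector onto a space of dimension $\nu=N-p+1\ge N/2$, where
$$\tau_\pm^2=\sigma^2+(\beta_j\pm a)^2/\Omega_{jj}.$$
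Combine (13) with chi-square and Gaussian tail bounds. With probability $1-o(1)$, for all blocks, all $j\in S$ and all $m\le3M$,
$$\big|\Lambda_m(Z,y\pm ax)-\nu\tau_\pm^2\big|\le\gamma\nu\tau_\pm^2,\qquad\gamma=C_1\Big(\sqrt{\frac{\ln n}N}+\frac{M\ln n}N\Big),$$
where $C_1\ge1$ is an absolute constant. Here $\gamma=O(\ell/\sqrt n+\ell^3/(n\epsilon))=o(1)$, so (6) implies $|\beta_j|\ge4\gamma\omega$. Furthermore,
$$\tau_+^2-\tau_-^2\ge4\omega|\beta_j|/\Omega_{jj},\qquad\tau_+^2+\tau_-^2\le12\omega^2/\Omega_{jj}.$$
It follows that
$$\Lambda_{3M}(Z,y+ax)-\Lambda_M(Z,y-ax)\ge4\nu\gamma\omega^2/\Omega_{jj}\ge2M\sigma^2\ge(M+1)\xi .$$
Every block passes $(j,a,M)$, so $V_j=M$ for all $j\in S$.

By (9), all nulls have $V_j=0$ with probability $1-o(1)$. The minimum in Step 4 is then $M/2\ge1+\ell/\epsilon$, and $S$ is returned except with probability at most $1/(2n)$. ∎

### C.2 Running Time (Theorem 5)

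**Proof:** Method A evaluates polynomially many semidefinite programs of polynomial size. We check that each can be restricted to a bounded feasible set with an explicit relative interior point.

By (3),
$$\tilde{\mathbb E}\,uu^\top-\tilde{\mathbb E}\,u_iu_i^\top=\tilde{\mathbb E}(u-u_i)(u-u_i)^\top\succeq0 .$$
All second moments are therefore bounded by $\tilde{\mathbb E}\|u\|^2$, which equals one in the program for $\mu_m$.

The program for $\Lambda_m(Z,v)$ is evaluated only after the first condition in (5) has guaranteed $\mu_m(Z)\ge\xi/2$. For $u=(u^0,b)$, the triangle inequality gives
$$F([v\ Z];u)^{1/2}\ge\big(\mu_m(Z)\,\tilde{\mathbb E}\|b\|^2\big)^{1/2}-\|v\| .$$
Since $\Lambda_m(Z,v)\le\|v\|^2$, imposing $\tilde{\mathbb E}\|b\|^2\le p+8\|v\|^2/\xi$ does not change the value.

Finally, take $u$ standard Gaussian and $u_i=s_iu$ with independent $s_i\sim\mathrm{Bern}(1/(2N))$. The resulting moments are rational, have polynomial bit length, and satisfy all inequality constraints strictly. The ellipsoid method [22] therefore computes each value to within $\xi/4$ in polynomial time. ∎

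## References

[1] M. Pournaderi and Y. Xiang, "Differentially private variable selection via the knockoff filter," arXiv:2109.05402, 2021.

[2] R. F. Barber and E. J. Candès, "Controlling the false discovery rate via knockoffs," *Ann. Statist.*, 2015.

[3] Z. Cai, Y. Fan and L. Gao, "Knockoffs inference under privacy constraints," arXiv:2506.09690.

[4] Y. Tao and A. Javanmard, "Differentially private model-X knockoffs via Johnson–Lindenstrauss transform," arXiv:2508.04800.

[5] J. Gu and T. T. Cai, "Learning sparse support under differential privacy: adaptive algorithms and minimax limits," arXiv:2610.05867.

[6] G. Brown, E. Linder, M. Majid and V. Singhal, "Privately estimating monotone statistics in polynomial time," arXiv:2605.27912.

[7] K. Nissim, S. Raskhodnikova and A. Smith, "Smooth sensitivity and sampling in private data analysis," *STOC*, 2007.

[8] K. Georgiev and S. B. Hopkins, "Privacy induces robustness: information-computation gaps and sparse mean estimation," *NeurIPS*, 2022.

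[9] I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel, "SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more," arXiv:2412.21203.

[10] D. Adil, J. Błasiok, H. Chen and D. N. Sridharan, "On efficient robust regression with subquadratic samples," arXiv:2605.18042.

[11] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[12] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[13] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu, "Parameterized inapproximability hypothesis under ETH," arXiv:2311.16587.

[14] P. J. Rousseeuw, "Least median of squares regression," *J. Amer. Statist. Assoc.*, 1984.

[15] S. B. Hopkins, G. Kamath, M. Majid and S. Narayanan, "Robustness implies privacy in statistical estimation," *STOC*, 2023.

[16] C. Dwork and J. Lei, "Differential privacy and robust statistics," *STOC*, 2009.

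[17] A. Thakurta and A. Smith, "Differentially private feature selection via stability arguments, and the robustness of the Lasso," *COLT*, 2013.

[18] A. K. Kuchibhotla, S. Balakrishnan and L. Wasserman, "The HulC: confidence regions from convex hulls," *J. R. Stat. Soc. B*, 2024.

[19] S. Arora, L. Babai, J. Stern and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

[20] J. A. Tropp, "The expected norm of a sum of independent random matrices: an elementary approach," *High Dimensional Probability VII*, 2016.

[21] R. Ge and T. Ma, "Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms," *APPROX/RANDOM*, 2015.

[22] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[23] J. Fang, W. Dong and K. Yi, "Shifted inverse: a general mechanism for monotonic functions under user differential privacy," *CCS*, 2022.
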